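# A Shrinking-Ball Proof of the Statistical Rate of Exponential Step-size Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a fixed step size is slow in singular statistical models, because the population loss is flat at the true parameter. The main theorem of Ho, Ren, Sanghavi, Sarkar and Ward (2022) states that an exponentially increasing step size reaches the statistical radius in logarithmically many iterations. We give a short, self-contained proof. We follow the largest ball on which the Hessian bound makes the current step size safe, and we show that each update lands in the next such ball. The sampling error never accumulates, so the proof is one induction with no cases. The argument needs no lower bound on the initial step size and allows a wider range of exponents. One constant in the hypotheses of the original theorem must be corrected, since the printed statement fails for a two-dimensional quartic. We prove the corrected theorem in full generality. We also prove the printed theorem for a range of condition numbers that includes both of its original applications.

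## 1 Introduction

Gradient descent (GD) [11, 12] is the basic method for the problem

$$\min_{\theta\in\mathbb R^d} f(\theta).$$

In parameter estimation, $f=\mathbb E[f_n]$ is the *population loss*, its minimizer $\theta^*$ is the true parameter, and the algorithm only sees the *sample loss* $f_n$. In singular models the Hessian of $f$ degenerates at $\theta^*$. Examples are over-specified mixtures and phase retrieval without signal. Fixed-step GD then takes a number of iterations polynomial in $n$ to reach its final accuracy [9]. Polyak step sizes [13] and Hessian-normalized step sizes [14] reduce this to a logarithmic number, at the price of using the optimal value or second-order information.

**Exponential step size gradient descent (EGD).** For $f(\theta)=\|\theta\|^4/4$, a gradient step of size $h$ multiplies $\theta$ by $1-h\|\theta\|^2$. Geometric convergence therefore calls for geometric growth of $h$. Ho et al. [1] analyze the schedule $h_t:=\eta/\beta^t$, with $\eta>0$ and $0<\beta<1$, which had appeared earlier in deep learning [10]. The population and sample iterates are

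$$\theta^{t+1}=\theta^t-h_t\nabla f(\theta^t),\qquad \theta_n^{t+1}=\theta_n^t-h_t\nabla f_n(\theta_n^t).$$

Suppose that, at distance $r$ from $\theta^*$, the curvature has order $r^\alpha$ and the gradient error has order $r^\gamma\varepsilon$. Their main result [1, Theorem 3] says that the sample iterates come within $\mathcal O(\varepsilon^{1/(\alpha+1-\gamma)})$ of $\theta^*$ in $\mathcal O(\log(1/\varepsilon))$ iterations.

We know of no other proof of this result. Later work on long steps treats different algorithms with exact gradients. Davis, Drusvyatskiy and Jiang [7] interleave constant and Polyak steps under fourth-order growth, and Davis and Drusvyatskiy [6] give a short proof for the convex case. Clément and Steinerberger [5] analyze exponential step sizes with restarts on quadratics.

**Contribution.** This paper has three parts.

**1. A shorter proof:** The argument in [1] bounds $\|\theta_n^t-\theta^*\|$ by $C_t\beta^{t/\alpha}$, where $C_t$ grows at every step to absorb the noise. It treats $\gamma=1$ and $\gamma>1$ separately, splits each induction step into two cases, and controls the product defining $C_t$ by Jensen's inequality and a second induction. We keep the geometric envelope of [1] and remove all of these steps. On the ball where the curvature bound is at most $1/h_t$, a population step reduces the radius by a fixed fraction. Half of this gain pays for the noise, and the other half pays for the increase of the step size. The whole proof is in Appendices A.1–A.3, and the translation to the hypotheses of [1] is in Appendix A.4.

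**2. A stronger statement:** Theorem 2 holds for all $\alpha>0$ and $0\le\gamma<\alpha+1$, whereas [1] assumes $\alpha\ge\gamma\ge1$. It allows arbitrarily small $\eta$ and controls the iterate at a deterministic time. Its statistical radius does not depend on $\eta$ or $\beta$, which removes a logarithmic factor when $\beta$ varies with $n$.

**3. A necessary correction:** The proof in [1] uses an upper bound on $f-f(\theta^*)$ where a lower bound is needed, and the constant of that upper bound enters the hypotheses. Proposition 1 shows that the statement with that constant is false in general. Corollary 1 proves it with the lower-bound constant for every admissible $f$, and with the printed constant when the condition number is moderate.

**Organization.** Section 2 treats the population iterates. Section 3 gives the statistical rate for fixed $\beta$, and Section 4 lets $\beta$ depend on the sample size. Section 5 concludes. Proofs and examples are in the supplement.

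**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(\theta^*,r)$ for the open ball, and $\preceq$ for the semidefinite order. Throughout, $p:=\alpha+2$.

## 2 Optimization Rate of the Population Iterates

We use the assumption of [1] on the population loss.

**(W.1) (Homogeneity)** There are $\alpha\ge0$ and $\rho,c_1,c_2>0$ such that, on $\mathbb B:=\mathbb B(\theta^*,\rho)$, the function $f$ is convex and $C^2$, has $\theta^*$ as its only minimizer, and satisfies

$$\lambda_{\max}(\nabla^2f(\theta))\le c_1\|\theta-\theta^*\|^\alpha,\qquad \|\nabla f(\theta)\|\ge c_2\big(f(\theta)-f(\theta^*)\big)^{1-1/p}.$$

All iterations start in $\mathbb B$. Local initialization and uniqueness of $\theta^*$ are implicit in the theorems of [1]. Without uniqueness, a constant function would be admissible.

**Lemma 1.** *Under (W.1), every $\theta\in\mathbb B$ satisfies*

$$\langle\nabla f(\theta),\theta-\theta^*\rangle\ \ge\ f(\theta)-f(\theta^*)\ \ge\ (c_2/p)^p\,\|\theta-\theta^*\|^p.$$

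This growth bound is known [4], and [1] obtains it by gradient flow. Appendix A.1 gives an elementary version of the variational proof of error bounds [2].

From now on, $\mu>0$ is any constant for which

$$\langle\nabla f(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^{\alpha+2}\quad\text{on }\mathbb B,\tag{1}$$

and $\kappa:=c_1/\mu$ is the *condition number*. By Lemma 1, $\mu=(c_2/p)^p$ is always allowed.

**Lemma 2.** *Assume (W.1). If $\theta\in\mathbb B$, $\|\theta-\theta^*\|\le R$, $h>0$ and $c_1hR^\alpha\le1$, then*

$$\|\theta-h\nabla f(\theta)-\theta^*\|\le R-\tfrac{\mu}{2}hR^{\alpha+1}.$$

The proof is in Appendix A.2 and uses the usual averaged-Hessian form of co-coercivity [11, 12]. The bound involves only the radius $R$, so we never need to ask how close an iterate is to its envelope. Comparing iterates with a prescribed envelope is classical for subgradient methods with geometrically decaying steps [8].

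These two lemmas also give the population result of [1], which is not needed for the statistical rate.

**Theorem 1.** *Assume (W.1) with $\alpha>0$. Let $\bar C\ge f(\theta^0)-f(\theta^*)$ satisfy*

$$\frac{2(1-\beta^{p/\alpha})}{c_2^2}\le\eta\bar C^{\alpha/p}\le\frac{c_2^\alpha}{c_1p^\alpha}.\tag{2}$$

*Then, for all $t\ge0$,*

$$f(\theta^t)-f(\theta^*)\le\bar C\beta^{pt/\alpha},\qquad \|\theta^t-\theta^*\|\le(p/c_2)\,\bar C^{1/p}\beta^{t/\alpha}.$$

The proof is in Appendix B.1.

**On the constants:** In [1, Theorem 1], the first denominator in (2) is printed as $c_2\beta$. A square is dropped between two displays of that proof, which yields $c_2^2\beta$. Our hypothesis is weaker than this corrected one. Appendix B.1 also shows that the square is necessary.

## 3 Statistical Rate with Fixed $\beta$

The sample loss enters through the second assumption of [1].

**(W.2) (Stability)** There are $\gamma\ge0$, $c_3>0$ and a noise level $\varepsilon=\varepsilon(n,\delta)>0$ such that, with probability at least $1-\delta$,

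$$\sup_{\theta\in\mathbb B(\theta^*,r)}\|\nabla f_n(\theta)-\nabla f(\theta)\|\le c_3r^\gamma\varepsilon\quad\text{for all }r\in(0,\rho).$$

Define the initial error, the statistical radius and the safe radius at time $t$ by

$$D:=\|\theta_n^0-\theta^*\|,\qquad r_n:=\Big(\frac{4c_3\varepsilon}{\mu}\Big)^{\frac1{\alpha+1-\gamma}},\qquad R_t:=(c_1h_t)^{-1/\alpha}=R_0\beta^{t/\alpha}.$$

**Theorem 2.** *Assume (W.1) and (W.2) with $\alpha>0$ and $0\le\gamma<\alpha+1$. Suppose that*

$$c_1\eta D^\alpha\le1,\qquad 1-\frac1{4\kappa}\le\beta^{1/\alpha}<1,\tag{3}$$

*and that $n$ is large enough that $r_n<\min\{\rho,R_0\}$. Let*

$$T:=\min\{t:R_t<r_n\}=1+\Big\lfloor\frac{\alpha\log(R_0/r_n)}{\log(1/\beta)}\Big\rfloor.$$

*Then, with probability at least $1-\delta$, we have $\|\theta_n^t-\theta^*\|\le R_t$ for all $0\le t\le T$. In particular,*

$$\|\theta_n^T-\theta^*\|<\Big(\frac{4c_3\,\varepsilon(n,\delta)}{\mu}\Big)^{\frac1{\alpha+1-\gamma}}.$$

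The proof is in Appendix A.3. It uses the population-to-sample triangle inequality [3]. It also uses the observation, familiar from [9, 13], that contraction dominates noise outside the statistical radius.

**Recovering the theorem of Ho et al.:** The hypotheses of [1, Theorem 3] have the form

$$\nu\,\eta D^\alpha\beta+\beta^{2/\alpha}\ge1,\qquad \eta c_1(\alpha+2)3^\alpha D^\alpha\le\alpha+1,\tag{4}$$

with $\nu=c_1/((\alpha+1)(\alpha+2))$. This value comes from the inequality $f(\theta)-f(\theta^*)\le\nu\|\theta-\theta^*\|^{p}$. In [1, Appendix A.2] it is substituted into a term with a negative sign, where the reverse inequality is required. Part (a) below is the theorem with this point repaired. Part (b) keeps the hypotheses as printed.

**Corollary 1.** *Assume (W.1) and (W.2) with $\alpha\ge\gamma\ge1$, and let $\eta>0$ and $\beta\in(0,1)$ satisfy (4). Suppose that one of the following holds.*

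*(a) $f(\theta)-f(\theta^*)\ge\nu\|\theta-\theta^*\|^{p}$ on $\mathbb B$. This is always true for $\nu=(c_2/p)^p$.*

*(b) $\nu=c_1/((\alpha+1)(\alpha+2))$ and $\kappa\le(\alpha+2)^23^\alpha/2$.*

*Then there are constants $C_1,C_2$, independent of $n$ and $\delta$, with the following property. Once $\varepsilon(n,\delta)$ is small enough, with probability at least $1-\delta$,*

$$\min_{1\le k\le t}\|\theta_n^k-\theta^*\|\le C_2\,\varepsilon(n,\delta)^{\frac1{\alpha+1-\gamma}}\qquad\text{for all }t\ge C_1\log(1/\varepsilon(n,\delta)).$$

The proof, in Appendix A.4, checks that (4) implies (3). Appendix C shows that the bound on $\kappa$ in (b) holds for both singular models studied in [1].

**On the assumption on $\beta$:** With the printed $\nu$, condition (4) contains no information about the lower growth of $f$. No proof can dispense with that information.

**Proposition 1.** *Let $f_n=f$, where $f(x,y)=\frac14(x^2+10^{-4}y^2)^2$. Take $\theta_n^0=(1,1)$, $\eta=0.012$ and $\beta=1/1.005$. Then (W.1) holds with $\alpha=2$ and $c_1=3$, (W.2) holds with $\gamma=1$ and every $\varepsilon>0$, and (4) holds with the printed $\nu$. Nevertheless,*

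$$\inf_{t\ge0}\|\theta_n^t-\theta^*\|>0.$$

The proof is in Appendix B.2. These iterates do not depend on $n$, so letting $\varepsilon\to0$ contradicts the printed form of [1, Theorem 3].

## 4 Statistical Rate with Sample Size Dependent $\beta$

Ho et al. also let $\beta\to1$ as $n$ grows, so that one schedule serves both regular and singular models. Our one-step bound covers both cases.

**Proposition 2.** *Assume (W.1) and (W.2). Fix $\eta,K>0$ and set $\beta^2=1-K/\log(1/\varepsilon)$. For all sufficiently small $\varepsilon$, the following hold with probability at least $1-\delta$.*

*(a) If $\alpha=\gamma=0$ and $K\le(1-c_1\eta)/(4\kappa)$, then $\|\theta_n^T-\theta^*\|\le\max\{4c_3/\mu,D\}\,\varepsilon$ at a deterministic time $T=\mathcal O(\log(1/\varepsilon))$.*

*(b) If $\alpha>0$, $0\le\gamma<\alpha+1$ and $c_1\eta D^\alpha\le1$, then $\|\theta_n^T-\theta^*\|\le r_n$ at a deterministic time $T=\mathcal O(\log^2(1/\varepsilon))$.*

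The proof is in Appendix B.3. The radii in [1, Proposition 3] carry an additional logarithmic factor. Part (b) allows every $K>0$, and so covers the schedule used there. In part (a), our range of $K$ depends on $\kappa$, unlike the value chosen in [1].

## 5 Conclusion

The statistical rate of EGD follows from one invariant: until the safe radius $R_t$ falls below the statistical radius, the iterate stays within $R_t$ of the true parameter. To preserve it, the growth rate of the step size must be small relative to the condition number. Proposition 1 shows that some restriction of this kind is necessary. We do not claim that the order $1/\kappa$ in (3) is optimal.

## References

[1] N. Ho, T. Ren, S. Sanghavi, P. Sarkar and R. Ward. An exponentially increasing step-size for parameter estimation in statistical models. arXiv:2205.07999, 2022.

[2] D. Azé and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: COCV*, 10:409–425, 2004.

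[3] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45:77–120, 2017.

[4] J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[5] F. Clément and S. Steinerberger. Gradient descent with exponentially increasing stepsizes and restarts. arXiv:2607.06314, 2026.

[6] D. Davis and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

[7] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[8] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13:329–347, 1977.

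[9] N. Ho, K. Khamaru, R. Dwivedi, M. J. Wainwright, M. I. Jordan and B. Yu. Instability, computational efficiency and statistical accuracy. arXiv:2005.11411, 2020.

[10] Z. Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[13] T. Ren, F. Cui, A. Atsidakou, S. Sanghavi and N. Ho. Towards statistical and computational complexities of Polyak step size gradient descent. arXiv:2110.07810, 2021.

[14] T. Ren, J. Zhuo, S. Sanghavi and N. Ho. Improving computational complexity in statistical models with second-order information. arXiv:2202.04219, 2022.

---

# Supplement

Appendix A proves the main theorem, Appendix B proves the remaining statements, and Appendix C treats the examples. We translate so that $\theta^*=0$ and $f(0)=0$.

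## A Proofs of Key Results

### A.1 Proof of Lemma 1

The first inequality is convexity. For the second, fix $0<\lambda<c_2/p$ and $r<\rho$. Let $z$ minimize $\Phi:=f^{1/p}-\lambda\|\cdot\|$ over the closed ball of radius $r$.

Suppose that $z\ne0$, and put $g=\nabla f(z)$. Then $\langle g,z\rangle\ge f(z)>0$, so a short move from $z$ in the direction $-g/\|g\|$ stays in the ball. The derivative of $\Phi$ in this direction is at most

$$-\frac{\|g\|}{p\,f(z)^{1-1/p}}+\lambda\le-\frac{c_2}{p}+\lambda<0,$$

which contradicts minimality. Hence $z=0$ and $\Phi\ge0$ on the ball. Let $\lambda\uparrow c_2/p$ and $r\uparrow\rho$. ∎

### A.2 Proof of Lemma 2

Put $r=\|\theta\|$ and $H=\int_0^1\nabla^2f(s\theta)\,ds$. Since $\nabla f(0)=0$, (W.1) gives

$$\nabla f(\theta)=H\theta,\qquad 0\preceq H\preceq\frac{c_1r^\alpha}{\alpha+1}I.$$

Comparing this with (1) at any nonzero point shows that $(\alpha+1)\mu\le c_1$. Moreover $0\preceq hH\preceq I$, so $(I-hH)^2\preceq I-hH$. By (1),

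$$\|\theta-h\nabla f(\theta)\|^2\le r^2-h\langle\nabla f(\theta),\theta\rangle\le r^2-\mu hr^{\alpha+2}\le\varphi(r)^2,$$

where $\varphi(u):=u-\frac\mu2hu^{\alpha+1}$. On $[0,R]$ we have $\varphi'\ge1-c_1hR^\alpha/2>0$. Hence $0\le\varphi(r)\le\varphi(R)$. ∎

### A.3 Proof of Theorem 2

Work on the event in (W.2). Let $\theta\in\mathbb B$, $R\ge\max\{\|\theta\|,r_n\}$ and $c_1hR^\alpha\le1$. Letting $r\downarrow\|\theta\|$ in (W.2) and using $R\ge r_n$, we get

$$\|\nabla f_n(\theta)-\nabla f(\theta)\|\le c_3\varepsilon R^\gamma\le\tfrac\mu4R^{\alpha+1}.$$

With Lemma 2 and the triangle inequality, this gives

$$\|\theta-h\nabla f_n(\theta)\|\le R\big(1-\tfrac\mu4hR^\alpha\big).\tag{5}$$

We show by induction that $\theta_n^t\in\mathbb B$ and $\|\theta_n^t\|\le R_t$ for $t\le T$. For $t=0$ this follows from the first condition in (3). Suppose it holds for some $t<T$. Then $R_t\ge r_n$ and $c_1h_tR_t^\alpha=1$, so (5) with $R=R_t$ gives

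$$\|\theta_n^{t+1}\|\le\Big(1-\frac1{4\kappa}\Big)R_t\le\beta^{1/\alpha}R_t=R_{t+1}.$$

Applying (5) with $R=\max\{\|\theta_n^t\|,r_n\}\le R_t$ gives $\|\theta_n^{t+1}\|\le R<\rho$, which completes the induction. Finally, $R_T<r_n$ by the definition of $T$. ∎

### A.4 Proof of Corollary 1

The second inequality in (4) gives $c_1\eta D^\alpha\le1$. Since $\alpha\ge1$, we have $2\beta\le1+\beta^{1/\alpha}$. Thus (4) also gives

$$1-\beta^{1/\alpha}=\frac{1-\beta^{2/\alpha}}{1+\beta^{1/\alpha}}\le\frac{\nu\eta D^\alpha}{2}\le\frac{\nu(\alpha+1)}{2c_1(\alpha+2)3^\alpha}.$$

In case (a), convexity allows $\mu=\nu$, and the right side is at most $1/(6\kappa)$. In case (b), it equals $1/(2(\alpha+2)^23^\alpha)\le1/(4\kappa)$. So (3) holds in both cases. Set

$$C_1=\frac{2\alpha}{(\alpha+1-\gamma)\log(1/\beta)},\qquad C_2=\Big(\frac{4c_3}{\mu}\Big)^{\frac1{\alpha+1-\gamma}}.$$

For small $\varepsilon$, Theorem 2 applies and $1\le T\le C_1\log(1/\varepsilon)$. Take $k=T$. ∎

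## B Auxiliary Results

### B.1 Proof of Theorem 1

We use the descent inequality as in [1], with monotonicity in place of the case distinction made there. Put $E_t=\bar C\beta^{pt/\alpha}$, so that $h_tE_t^{\alpha/p}=\eta\bar C^{\alpha/p}$. Suppose that $\theta^t\in\mathbb B$ and $f(\theta^t)\le E_t$, which is true for $t=0$.

Lemma 1 and (2) give $c_1h_t\|\theta^t\|^\alpha\le1$. Lemma 2 with $R=\|\theta^t\|$ then gives $\|\theta^{t+1}\|\le\|\theta^t\|$. Hence $\theta^{t+1}\in\mathbb B$, and $\nabla^2f\preceq I/h_t$ on the segment joining the two iterates. By Taylor's theorem and (W.1),

$$f(\theta^{t+1})\le f(\theta^t)-\tfrac{h_t}2\|\nabla f(\theta^t)\|^2\le\psi(f(\theta^t)),\qquad \psi(u):=u-\tfrac12c_2^2h_tu^{1+\alpha/p}.$$

Integrating the Hessian bound twice gives $f(\theta)\le c_1\|\theta\|^p/((\alpha+1)p)$. By Lemma 1, it follows that $(\alpha+1)c_2^p\le c_1p^{\alpha+1}$. Therefore, on $[0,E_t]$,

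$$\psi'\ge1-\frac{\alpha+1}{p}\,c_2^2\,\eta\bar C^{\alpha/p}\ge1-\frac{(\alpha+1)c_2^p}{c_1p^{\alpha+1}}\ge0.$$

The lower bound in (2) now yields

$$f(\theta^{t+1})\le\psi(E_t)=E_t\big(1-\tfrac12c_2^2\eta\bar C^{\alpha/p}\big)\le E_{t+1}.$$

The bound on $\|\theta^t\|$ follows from Lemma 1. ∎

To see that the square on $c_2$ is needed, take $f(\theta)=\lambda\theta^4/4$, so that $c_1=3\lambda$ and $c_2=(64\lambda)^{1/4}$. Let $\theta^0=1$, $\eta=1/(3\lambda)$, $\bar C=\lambda/4$ and $\beta=1/3$. The upper bound in (2) is an equality, with both sides equal to $1/(6\sqrt\lambda)$. The lower bound printed in [1] has order $\lambda^{-1/4}$, so it holds for small $\lambda$. However, $f(\theta^1)=\frac{16}{81}\bar C>\bar C\beta^2$.

### B.2 Proof of Proposition 1

Write $a=10^{-4}$, $A=\operatorname{diag}(1,a)$ and $q=\theta^\top A\theta$. Then

$$0\preceq\nabla^2f=qA+2A\theta\theta^\top A\preceq3\|\theta\|^2I,\qquad \|\nabla f\|=q\|A\theta\|\ge\sqrt a\,q^{3/2}=\sqrt{8a}\,f^{3/4}.$$

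So (W.1) holds for every $\rho$, and (W.2) is trivial. The two conditions in (4) read $1.006/1.005\ge1$ and $2.592\le3$.

Write $\theta_n^t=(x_t,y_t)$, and set $X_t=h_tx_t^2$, $Y_t=ah_ty_t^2$ and $s_t=X_t+Y_t$. The updates give

$$x_{t+1}=(1-s_t)x_t,\qquad X_{t+1}=1.005(1-s_t)^2X_t,\qquad Y_{t+1}=1.005(1-as_t)^2Y_t.$$

All coordinates of the iterates are terminating decimals. Hence so is $s_t/3=0.004\cdot1.005^t(x_t^2+ay_t^2)$. Since $1/3$ is not a terminating decimal, $s_t\ne1$, and therefore $x_t\ne0$ for all $t$. It now suffices to show that $s_t\ge2$ for all large $t$, because $|x_t|$ is then eventually nondecreasing.

If $X_t\ge2$ for some $t$, then $s_t\ge2$ and $X_{t+1}\ge X_t$, so the claim follows by induction. Otherwise $X_t<2$ for all $t$. In that case $Y_t\le s_t\le Y_t+2$, and the recursion gives

$$\begin{aligned}0.98\le Y_{t+1}/Y_t&\le1.005&&\text{if }0<Y_t\le100,\\ Y_{t+1}/Y_t&\le1&&\text{if }50\le Y_t\le100,\\ Y_{t+1}/Y_t&\ge1.002&&\text{if }0<Y_t\le10.\end{aligned}$$

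We have $0<Y_0<10$. The first two lines keep $Y_t$ in $(0,100]$. By the third line, $Y_t$ eventually exceeds $10$. By the first and third lines, it never falls below $9.8$ afterwards. Thus $s_t\ge2$ for all large $t$. ∎

### B.3 Proof of Proposition 2

Put $\ell=\log(1/\varepsilon)$. For $\ell\ge2K$ we have

$$\frac K{2\ell}\le\log(1/\beta)\le\beta^{-1}-1\le\frac K\ell.$$

(a) The derivation of (5) is also valid for $\alpha=\gamma=0$, with $r_n=4c_3\varepsilon/\mu<\rho$. Let $T$ be the first time at which $c_1h_T>1$, so that $T=\mathcal O(\ell)$. For $t\le T$ we have

$$\|\theta_n^t\|\le\max\Big\{r_n,\ D\exp\Big(-\frac\mu4\sum_{k<t}h_k\Big)\Big\}.$$

This follows by induction from (5), taking $R$ to be the right side, which is smaller than $\rho$. It remains to note that

$$\frac\mu4\sum_{k<T}h_k=\frac\mu4\cdot\frac{h_T-\eta}{\beta^{-1}-1}\ge\frac{(1-c_1\eta)\,\ell}{4\kappa K}\ge\ell.$$

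(b) Since $\beta\to1$ as $\varepsilon\to0$, condition (3) holds for small $\varepsilon$. Theorem 2 applies with $T=\mathcal O(\ell/\log(1/\beta))=\mathcal O(\ell^2)$. ∎

## C Generalized Linear Models and Gaussian Mixture Models

We check the bound on $\kappa$ in Corollary 1(b) for the two singular examples of [1]. It is the only hypothesis that part (b) adds. The concentration bound (W.2) for these models is discussed in [1] and is not reproved here.

**Generalized linear model.** Take a standard Gaussian design, the link $u\mapsto u^k$ with $k\ge2$, and $\theta^*=0$. Up to an additive constant, the population least-squares loss is $b\|\theta\|^{2k}$ for some $b>0$. We may take $\alpha=2k-2$, $c_1=2k(2k-1)b$ and $\mu=2kb$. Hence $\kappa=\alpha+1\le(\alpha+2)^23^\alpha/2$.

**Over-specified symmetric Gaussian mixture.** Rescale to unit variance, so that $X\sim\mathcal N(0,I_d)$ and the radius used in [1] is $\rho=1/2$. Up to an additive constant, $f(\theta)=\|\theta\|^2/2-\mathbb E\log\cosh\langle\theta,X\rangle$. Therefore

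$$0\preceq\nabla^2f(\theta)=\mathbb E\big[XX^\top\tanh^2\langle\theta,X\rangle\big]\preceq\mathbb E\big[XX^\top\langle\theta,X\rangle^2\big]\preceq3\|\theta\|^2I.$$

Let $r=\|\theta\|\le1/2$ and $Z\sim\mathcal N(0,1)$. Gaussian integration by parts and the inequality $\tanh^2u\ge u^2-\frac23u^4$ give

$$\langle\nabla f(\theta),\theta\rangle=r^2\,\mathbb E\tanh^2(rZ)\ge r^4(1-2r^2)\ge r^4/2.$$

Thus $\alpha=2$, $c_1=3$ and $\mu=1/2$ are admissible. This gives $\kappa=6$, while Corollary 1(b) permits $\kappa\le72$.
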